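# A Sharp Approximation Bound for Lifted Linear Decision Rules in Distributionally Robust Linear Optimization with Complete Recourse

Claude

*Autonomous unpublished manuscript*

We study two-stage distributionally robust linear optimization with complete recourse over a second-order conic representable ambiguity set. Bertsimas, Sim and Zhang showed that a linear decision rule (LDR) in the primary and auxiliary random variables is exact when there is one recourse variable. Under mild regularity conditions, we determine its worst-case error for any number $N_2$ of recourse variables. The error is at most $N_2-1$ times the gap between the second stage cost and a fixed linear lower bound on it, in worst-case expectation. If the right-hand sides have nonnegative means, the rule is therefore within a factor $N_2$ of optimal. Applying the same rule to an equivalent second stage problem with at most $M^j$ constraints, in place of the original $M$, reduces the constant to $(N_2-1)/j$. This constant is attained for every $N_2$ and $j$. For fixed $j<N_2$, no reformulation that is valid for all right-hand sides and has $o(M^{j+1})$ constraints can guarantee a factor below $N_2/j$. Under the exponential time hypothesis, no polynomial time algorithm guarantees a factor $N_2^{1-\delta}$ for any fixed $\delta>0$.

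*Key words:* distributionally robust optimization, linear decision rules, approximation bounds

---

## 1. Introduction

Decisions made under ambiguity can often be corrected, at a cost, once the uncertain data are observed. Optimizing over all such corrections is generally intractable, and the usual remedy is to make them affine in the data (Ben-Tal et al. 2004). This linear decision rule (LDR) approximation is poorly suited to moment information, because the expected cost of an affine rule depends only on the mean. Bertsimas, Sim and Zhang (2019), henceforth BSZ, let the rule depend also on the auxiliary random variables of the lifted ambiguity set of Wiesemann et al. (2014). We call this the *lifted LDR*. Under complete recourse, they prove that it is feasible for a suitable lifting (their Theorem 3) and exact when there is one recourse variable (their Theorem 4). With more variables they give no error bound, and their exact reformulation (their Theorem 1) lists every extreme point of the dual feasible set.

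Later work has found other conditions for exactness. Long et al. (2024) use supermodularity, Georghiou et al. (2025) give conditions for pointwise optimality, and Qi and Yang (2026) give an a posteriori test. Closest to us, Leclère (2026) treats robust and mean-support models. Under complete recourse, he shows that affine rules are exact for all compact convex supports and all right-hand sides if and only if the dual feasible set is a simplex. He also gives an example in which they lose a factor equal to the number of recourse variables. Upper bounds on the loss are known for classical robust models under sign restrictions (see, for instance, Bertsimas and Goyal 2012, El Housni and Goyal 2021). We know of none for the lifted LDR with a general complete recourse matrix and a general ambiguity set.

A decision rule can also be improved by first reformulating the second stage problem. Zhen et al. (2018) do so by Fourier–Motzkin elimination. Zhen et al. (2022) relate LDRs to the reformulation-linearization technique of Sherali and Adams (1990), whose higher levels give a sequence of tighter bounds. The corresponding hierarchy for pairs of cones converges (Aubrun et al. 2022), and Zeiss et al. (2026) obtain a rate of order $j^{-1/2}$ at level $j$ for general convex bodies. We use a primal form of this known hierarchy. What is new is its error bound, which depends only on the level and the number of recourse variables.

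Let the second stage problem have $N_2$ variables and $M$ constraints. Under Assumptions 1 and 2 below, we make the following contributions.

1. We bound the error of the lifted LDR by $N_2-1$ times the worst-case expected gap between the second stage cost and one fixed dual lower bound. The case $N_2=1$ is Theorem 4 of BSZ. When the right-hand sides have nonnegative means, the approximation factor is $N_2$.

2. At level $j$ of the hierarchy, which has at most $M^j$ constraints, the constant becomes $(N_2-1)/j$. It is attained for every $N_2$ and $j$. For each individual recourse structure, the best constant is the value of a linear optimization problem.

3. When the right-hand sides have nonnegative means, the extreme points in Theorem 1 of BSZ can be replaced by at most $M^j$ dual points at the loss of a factor $1+(N_2-1)/j$. These points do not depend on the ambiguity set.

4. For fixed $j<N_2$, no reformulation that is valid for all right-hand sides and has $o(M^{j+1})$ constraints lets the LDR guarantee a factor below $N_2/j$. Our factor equals this limit for $j=1$ and is less than twice the limit otherwise. Under the exponential time hypothesis, no polynomial time algorithm improves the exponent of $N_2$.

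**Notations.** We write $[N]=\{1,\dots,N\}$ and $x^+=\max\{x,0\}$. A prime denotes transposition, $\mathbf 1$ is the all-ones vector and $e_i$ is the $i$th unit vector. Random variables carry a tilde, and all distributions have finite first moments. We let $\mathcal M_j$ be the family of multisets of $j$ elements of $[M]$, so that $|\mathcal M_j|=\binom{M+j-1}{j}\le M^j$. Sums and products over a multiset $S$ count multiplicity, and $S-i$ is $S$ with one copy of $i$ removed.

## 2. The adaptive distributionally robust problem

A first stage decision $x\in X$ costs $c'x$. After $z\in\mathbb R^{I_1}$ is observed, the second stage cost is $Q(x,z)=q(h(x,z))$. Here $h(x,z)\in\mathbb R^M$ is affine in each of its arguments, and

$$q(h)=\min\{d'y: By\ge h,\ y\in\mathbb R^{N_2}\}=\max_{p\in\mathcal P}p'h,\qquad \mathcal P=\{p\ge0:B'p=d\}.\tag{1}$$

The problem is to find

$$Z^*=\inf_{x\in X}\ c'x+\beta(x),\qquad \beta(x)=\sup_{\mathbb P\in\mathbb F}\mathbb E_{\mathbb P}\big(Q(x,\tilde z)\big).$$

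### The ambiguity set and the lifted LDR

As in BSZ, the ambiguity set is

$$\mathbb F=\{\mathbb P:\ \mathbb E_{\mathbb P}(G\tilde z)=\mu,\ \ \mathbb E_{\mathbb P}(g(\tilde z))\le\sigma,\ \ \mathbb P(\tilde z\in\mathcal W)=1\},$$

where $g:\mathbb R^{I_1}\to\mathbb R^{I_2}$. Either group of expectation constraints may be absent.

**Assumption 1.** *The set $\mathcal W$ and the components of $g$ are second-order conic (SOC) representable. Some $z^\dagger$ in the relative interior of $\mathcal W$ satisfies $Gz^\dagger=\mu$ and $g(z^\dagger)<\sigma$.*

Our proofs use only the convexity of $\mathcal W$ and $g$. Conic representability is needed for computation.

The lifted support is $\bar{\mathcal W}=\{(z,u):z\in\mathcal W,\ g(z)\le u\}$. The lifted ambiguity set $\mathbb G$ consists of the distributions on $\bar{\mathcal W}$ with $\mathbb E(G\tilde z)=\mu$ and $\mathbb E(\tilde u)\le\sigma$. The lifted LDR approximation is

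$$\beta_E(x)=\inf_{y\text{ affine}}\Big\{\sup_{\mathbb Q\in\mathbb G}\mathbb E_{\mathbb Q}\big(d'y(\tilde z,\tilde u)\big):\ By(z,u)\ge h(x,z)\ \ \forall(z,u)\in\bar{\mathcal W}\Big\}.$$

We need the following form of moment duality (Isii 1962; BSZ, Theorem 1), and include a proof for completeness.

**Lemma 1.** *Let $f:\mathbb R^{I_1}\to\mathbb R$ be convex, with $f^*=\sup_{\mathbb P\in\mathbb F}\mathbb E_{\mathbb P}(f(\tilde z))<\infty$. There is an affine function $t$ with $t(z,u)\ge f(z)$ on $\bar{\mathcal W}$ and $\mathbb E_{\mathbb Q}(t(\tilde z,\tilde u))\le f^*$ for all $\mathbb Q\in\mathbb G$.*

*Proof.* Let $\mathcal D=\{(Gz,u):(z,u)\in\bar{\mathcal W}\}$. For $\zeta\in\mathcal D$, let $\phi(\zeta)$ be the supremum of $\mathbb E(f(\tilde z))$ over finitely supported distributions on $\bar{\mathcal W}$ with $\mathbb E(G\tilde z,\tilde u)=\zeta$. The function $\phi$ is concave and exceeds $-\infty$ on $\mathcal D$. It is nondecreasing in its last $I_2$ arguments, and $\phi(\mu,\sigma)\le f^*$.

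By Assumption 1, $(z^\dagger,\sigma)$ is in the relative interior of $\bar{\mathcal W}$, so $(\mu,\sigma)$ is in the relative interior of $\mathcal D$. Hence $\phi$ is finite on $\mathcal D$ and has a supergradient $(s,\tau)$ at $(\mu,\sigma)$. Monotonicity gives $\tau\ge0$. Since $f(z)\le\phi(Gz,u)$ on $\bar{\mathcal W}$, we may take $t(z,u)=\phi(\mu,\sigma)+s'(Gz-\mu)+\tau'(u-\sigma)$. □

### A normal form for complete recourse

**Assumption 2.** *The recourse is complete, that is, $B\hat y>0$ for some $\hat y$. Also $d\neq0$ and $\mathcal P\ne\emptyset$. Finally, either $\mathcal P$ contains a strictly positive vector, or $\sup_{\mathbb P\in\mathbb F}\mathbb E_{\mathbb P}(\|\tilde z\|_1)<\infty$.*

The last condition is automatic when $N_2=1$. It also holds whenever the support, the variances or the absolute deviations about a fixed mean are bounded, provided the means are bounded. Both assumptions are in force from now on.

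Rows $i$ with $p_i=0$ throughout $\mathcal P$ can be deleted without changing $\beta$ or $\beta_E$ (Appendix A). We may therefore suppose that $\mathcal P$ contains some $\bar p>0$. Since $d'y=\bar p'By$, we may also delete dependent columns of $B$. Let $n+1\le N_2$ columns remain.

Scale $\hat y$ so that $d'\hat y=1$, and scale the rows so that $B\hat y=\mathbf 1$. Row scaling does not affect the signs of $h$ or the dual values $p'h$. Write $y=t\hat y+Dv$, where the columns of $D$ are a basis of $\{y:d'y=0\}$, and let $a_i'$ be the rows of $BD$. Then

$$q(h)=\min\{t:\ t+a_i'v\ge h_i\ \ \forall i\in[M],\ v\in\mathbb R^n\}.\tag{2}$$

We fix one such *normal form*. Its dual feasible set is $\mathcal P=\{p\in\mathcal C:\mathbf 1'p=1\}$, where

$$\mathcal C=\Big\{r\in\mathbb R^M_+:\sum_{i\in[M]} r_ia_i=0\Big\}.$$

## 3. Approximation bounds for the lifted LDR

### A hierarchy of equivalent second stage problems

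For $j\ge1$, we add up $j$ rows of (2) at a time. Each row in the sum uses a copy of $v$ that is indexed by the other $j-1$ rows:

$$\begin{aligned}\min\ \ &t\\ \text{s.t.}\ \ &\sum_{i\in S}\big(t+a_i'v_{S-i}-h_i\big)\ge0&&\forall S\in\mathcal M_j\\ &t\in\mathbb R,\quad v_T\in\mathbb R^n&&\forall T\in\mathcal M_{j-1}.\end{aligned}\tag{3}$$

Let $\beta_j(x)$ be the value of the lifted LDR approximation of (3), in which $t$ and all $v_T$ are affine in $(z,u)$. Problem (3) is again an instance of the model of BSZ. By their Proposition 2, $\beta_j(x)$ is the value of a robust linear problem over $\bar{\mathcal W}$, whose size is polynomial for fixed $j$.

We will repeatedly use one identity. Let $\tilde S$ consist of $j$ independent draws from a vector $p\in\mathcal P$, viewed as a distribution on $[M]$. For each draw $i$, the vector $a_i$ has mean zero and is independent of the other draws. Hence, for any family $(v_T)$,

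$$\mathbb E\Big(\sum_{i\in\tilde S}a_i'v_{\tilde S-i}\Big)=0.\tag{4}$$

**Proposition 1.** *Problem (3) has value $q(h)$ for all $h$ and $j$. Moreover, $\beta(x)\le\beta_{j+1}(x)\le\beta_j(x)\le\beta_1(x)=\beta_E(x)$.*

*Proof.* A feasible solution of (2) is feasible in (3) with every $v_T=v$. Conversely, averaging the constraints of (3) and using (4) gives $t\ge p'h$ for all $p\in\mathcal P$. This proves the first claim.

A feasible rule therefore satisfies $t(z,g(z))\ge Q(x,z)$ on $\mathcal W$. Under any $\mathbb P\in\mathbb F$, the distribution of $(\tilde z,g(\tilde z))$ belongs to $\mathbb G$. Thus $\beta\le\beta_j$.

Given a solution at level $j$, put $\hat v_S=\frac1j\sum_{k\in S}v_{S-k}$ for $S\in\mathcal M_j$. For $R\in\mathcal M_{j+1}$, add the constraints indexed by $R-k$ over $k\in R$ and divide by $j$. The result is the constraint of $R$ for $(t,\hat v)$, so $\beta_{j+1}\le\beta_j$. Finally, (3) is (2) when $j=1$. □

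### The main result

**Theorem 1.** *There is a vector $p^\circ\in\mathcal P$, depending only on $(B,d)$ and the chosen normal form, with the following property. For every ambiguity set satisfying Assumptions 1 and 2, every $h$, every $x$ and every $j\ge1$,*

$$\beta(x)\le\beta_j(x)\le\sup_{\mathbb P\in\mathbb F}\mathbb E_{\mathbb P}\Big(Q(x,\tilde z)+\varepsilon\big(Q(x,\tilde z)-p^{\circ\prime}h(x,\tilde z)\big)\Big)\tag{5}$$

*holds with $\varepsilon=(N_2-1)/j$. In particular, it holds for $\beta_E(x)$ with $\varepsilon=N_2-1$.*

The proof has two steps. The first reduces (5) to a finite linear system that does not involve the ambiguity set. The second solves this system by integration over a polytope.

**Proposition 2.** *Fix a normal form, $j\ge1$, $\varepsilon\ge0$ and $p^\circ\in\mathcal P$. The following are equivalent.*

*(i) Inequality (5) holds for every ambiguity set, every $h$ and every $x$.*

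*(ii) Inequality (5) holds whenever $\mathbb F$ is the set of all distributions on a polytope.*

*(iii) There are matrices $U_T\in\mathbb R^{M\times n}$, $T\in\mathcal M_{j-1}$, such that*

$$r_S:=j\varepsilon p^\circ+\sum_{i\in S}\big(e_i+U_{S-i}\,a_i\big)\in\mathcal C\qquad\forall S\in\mathcal M_j.\tag{6}$$

*Proof.* Clearly (i) implies (ii).

Suppose (iii) holds, and write $h$ for $h(x,z)$. To prove (i), we may assume that the right side of (5) is finite. Apply Lemma 1 to the convex function $f(z)=(1+\varepsilon)q(h)-\varepsilon p^{\circ\prime}h$ to obtain $t=t(z,u)$. Define the affine functions

$$\ell=\frac{t+\varepsilon p^{\circ\prime}h}{1+\varepsilon},\qquad v_T=U_T'(\ell\mathbf 1-h).\tag{7}$$

On $\bar{\mathcal W}$ we have $\ell\ge q(h)$, so $r'(\ell\mathbf 1-h)\ge0$ for every $r\in\mathcal C$. Since $t=\ell+\varepsilon(\ell-p^{\circ\prime}h)$,

$$0\le r_S'(\ell\mathbf 1-h)=j\varepsilon(\ell-p^{\circ\prime}h)+\sum_{i\in S}\big(\ell-h_i+a_i'v_{S-i}\big)=\sum_{i\in S}\big(t+a_i'v_{S-i}-h_i\big).$$

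The rule $(t,(v_T))$ is thus feasible in (3), and Lemma 1 bounds its cost by the right side of (5). This proves (i).

Now suppose (ii) holds. Let

$$\mathcal P_\varepsilon=(1+\varepsilon)\mathcal P-\varepsilon p^\circ,\qquad \mathcal K=\{z\in\mathbb R^M:p'z\le0\ \ \forall p\in\mathcal P_\varepsilon\}.$$

Take $h(x,z)=z$, and let $\mathbb F$ be all distributions on $\mathcal W=\mathcal K\cap[-1,1]^M$. The right side of (5) is zero and $\beta\ge q(0)=0$, so $\beta_j=0$. This value is attained, because it suffices to impose the constraints at the vertices of $\mathcal W$. An optimal rule has $t\le0$ on $\mathcal W$, and remains feasible when $t$ is replaced by zero. Hence

$$s_S(z):=\sum_{i\in S}\big(a_i'v_{S-i}(z)-z_i\big)\ge0\qquad\forall z\in\mathcal W,\ S\in\mathcal M_j.$$

By (4) with $\bar p>0$, a combination of the numbers $s_S(0)\ge0$ with positive weights vanishes. So each $s_S$ is linear, and is therefore nonnegative on all of $\mathcal K$. If $V_T$ is the linear part of $v_T$, Farkas' lemma gives

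$$\sum_{i\in S}\big(e_i-V_{S-i}'a_i\big)\in\operatorname{cone}(\mathcal P_\varepsilon).$$

The matrix $L=I+\varepsilon p^\circ\mathbf 1'$ maps $(1+\varepsilon)p-\varepsilon p^\circ$ to $(1+\varepsilon)p$, so it maps this cone into $\mathcal C$. Applying $L$ yields (6) with $U_T=-LV_T'$. □

For the second step, consider

$$\mathcal Y=\{v\in\mathbb R^n:1+a_i'v\ge0\ \ \forall i\in[M]\}.$$

This is the section $d'y=1$ of the cone $\{y:By\ge0\}$.

**Lemma 2.** *There is $p^\circ\in\mathcal P$ such that, for every $j\ge1$, system (6) is solvable with $\varepsilon=n/j$. If a nonempty subset of the rows suffices to define $\mathcal Y$, then $p^\circ$ can be chosen with support in that subset.*

*Proof.* If $n=0$, then $\mathcal C=\mathbb R^M_+$ and any $p^\circ$ works. Let $n\ge1$. The origin is an interior point of $\mathcal Y$. If $a_i'v\ge0$ for all $i$, then $\sum_i\bar p_ia_i=0$ forces $a_i'v=0$ for all $i$, and so $v=0$ by the column rank of $B$. Thus $\mathcal Y$ is a bounded, full-dimensional polytope.

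Let $\lambda$ be the uniform probability measure on $\mathcal Y$. For each facet, choose one row $i$ that defines it, from the given subset if there is one. Let $\nu_i$ be the surface measure on that facet divided by $\|a_i\|_2\operatorname{vol}(\mathcal Y)$, where surface measure means counting measure if $n=1$. Put $\nu_i=0$ for all other rows. The outer unit normal of the facet of row $i$ is $-a_i/\|a_i\|_2$. The divergence theorem therefore gives, for every polynomial $\omega$,

$$\int\nabla\omega\,d\lambda+\sum_{k\in[M]}a_k\int\omega\,d\nu_k=0.\tag{8}$$

Taking $\omega=1$ gives $\sum_k\nu_k(\mathcal Y)a_k=0$. Next take $\omega(v)=v_l$, read off the $l$th component of (8), and sum over $l\in[n]$. Since $a_k'v=-1$ on the support of $\nu_k$, we obtain $\sum_k\nu_k(\mathcal Y)=n$. Hence

$$p^\circ_k=\nu_k(\mathcal Y)/n,\qquad k\in[M],$$

defines a point of $\mathcal P$.

For a multiset $S$, let $\omega_S(v)=\prod_{i\in S}(1+a_i'v)$, with $\omega_\emptyset=1$. For $S\in\mathcal M_j$, define

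$$r_S=\sum_{k\in S}e_k\int\omega_{S-k}\,d\lambda+\sum_{k\in[M]}e_k\int\omega_S\,d\nu_k.\tag{9}$$

All integrands are nonnegative on $\mathcal Y$, so $r_S\ge0$. Since $\nabla\omega_S=\sum_{k\in S}a_k\omega_{S-k}$, identity (8) states that $\sum_k[r_S]_ka_k=0$. Thus $r_S\in\mathcal C$.

It remains to put (9) in the form (6). Let $\eta_T(v)=v\int_0^1\omega_T(\theta v)\,d\theta$. Integrating the derivative of $\theta\mapsto\omega_S(\theta v)$ over $[0,1]$ gives, for every multiset $S$,

$$\omega_S(v)=1+\sum_{i\in S}\eta_{S-i}(v)'a_i.$$

Substitute this in both sums of (9):

$$r_S=\sum_{k\in S}e_k+\sum_{k\in S}\sum_{i\in S-k}e_k\Big(\int\eta_{S-k-i}'\,d\lambda\Big)a_i+np^\circ+\sum_{i\in S}\sum_{k\in[M]}e_k\Big(\int\eta_{S-i}'\,d\nu_k\Big)a_i.$$

The first double sum runs over ordered pairs of distinct positions in $S$, so it can be rewritten as $\sum_{i\in S}\sum_{k\in S-i}$. Therefore $r_S=np^\circ+\sum_{i\in S}(e_i+U_{S-i}a_i)$, where

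$$U_T=\sum_{k\in T}e_k\int\eta_{T-k}'\,d\lambda+\sum_{k\in[M]}e_k\int\eta_T'\,d\nu_k.$$

This is (6) with $j\varepsilon=n$. □

*Proof of Theorem 1.* Propositions 1 and 2 and Lemma 2 give (5) with $\varepsilon=n/j$. The right side of (5) is nondecreasing in $\varepsilon$, because $q(h)\ge p^{\circ\prime}h$. Since $n\le N_2-1$, the theorem follows. □

**Remarks:** The vector $p^\circ$ is the normalized cone-volume measure of $\mathcal Y$, and the case $\omega=1$ of (8) is Minkowski's relation (see Schneider 2014). Bounding an extension hierarchy by shrinking towards a fixed center is an idea used for the semidefinite cone by Navascués et al. (2009). Formula (9) provides such a shrinking for an arbitrary polytope $\mathcal P$. The integration takes place in dimension $n$, however large the dimension of $\mathcal P$ may be.

No integration is needed to compute $\beta_j$, or to compute the best constant for a given recourse structure. By Proposition 2, the least $\varepsilon$ for which some $p^\circ$ makes (5) universally valid is

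$$\varepsilon_j^*=\min_{\pi,\,(U_T)}\Big\{\frac{\mathbf 1'\pi}{j}:\ \pi\in\mathcal C,\ \ \pi+\sum_{i\in S}(e_i+U_{S-i}a_i)\in\mathcal C\ \ \forall S\in\mathcal M_j\Big\}.$$

This is a linear optimization problem. Combining Proposition 2 with the characterization of Leclère (2026, Theorem 1) shows that $\varepsilon^*_1=0$ exactly when $\mathcal P$ is a simplex. Indeed, he proves that affine rules are then exact on every compact convex set, and that otherwise they fail on a square.

### Approximation factors

Let $Z_j=\inf_{x\in X}c'x+\beta_j(x)$ and $\kappa_j=1+(N_2-1)/j$, so that $\kappa_1=N_2$.

**Corollary 1.** *(a) If all distributions in $\mathbb F$ have the same mean $\bar z$, then*

$$\beta(x)\le\beta_j(x)\le\beta(x)+\frac{N_2-1}{j}\big(\beta(x)-p^{\circ\prime}h(x,\bar z)\big).$$

*(b) Suppose $\mathbb E_{\mathbb P}(p^{\circ\prime}h(x,\tilde z))\ge0$ for all $\mathbb P\in\mathbb F$, as is the case if $\mathbb E_{\mathbb P}(h(x,\tilde z))\ge0$. Then $\beta(x)\le\beta_j(x)\le\kappa_j\beta(x)$. If this condition and $c'x\ge0$ hold for all $x\in X$, then $Z^*\le Z_j\le\kappa_jZ^*$.*

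*Proof.* The bounds on $\beta_j$ follow from (5). For the last claim, take infima in $c'x+\beta(x)\le c'x+\beta_j(x)\le\kappa_j(c'x+\beta(x))$. □

The same construction gives a short list of dual points for the extreme point formulation of BSZ.

**Corollary 2.** *For every $j\ge1$, there is a set $\mathcal V\subseteq\mathcal P$ of at most $\binom{M+j-1}{j}$ points, independent of $\mathbb F$, $h$ and $x$, whose convex hull contains a homothetic copy of $\mathcal P$ with ratio $1/\kappa_j$. For fixed $j$ and rational $(B,d)$, it can be computed in polynomial time. If $\mathbb E_{\mathbb P}(h(x,\tilde z))\ge0$ for all $\mathbb P\in\mathbb F$, then*

$$\frac{\beta(x)}{\kappa_j}\le\sup_{\mathbb P\in\mathbb F}\mathbb E_{\mathbb P}\Big(\max_{p\in\mathcal V}p'h(x,\tilde z)\Big)\le\beta(x).$$

*Proof.* For $\varepsilon=n/j$, system (6) is linear in $p^\circ\in\mathcal P$ and $(U_T)$, and it is feasible by Lemma 2. Take any solution and let $\mathcal V=\{r_S/\mathbf 1'r_S:r_S\ne0\}$.

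For $p\in\mathcal P$, identity (4) gives $\mathbb E(r_{\tilde S})=j(p+\varepsilon p^\circ)$. So $(p+\varepsilon p^\circ)/(1+\varepsilon)$ is a nonnegative combination of points of $\mathcal V$. Its entries sum to one, so the combination is convex. As $1+\varepsilon\le\kappa_j$, this proves the containment. It also gives

$$q(h)\ge\max_{p\in\mathcal V}p'h\ge\frac{q(h)+\varepsilon p^{\circ\prime}h}{1+\varepsilon},$$

and the last claim follows on taking expectations. □

**Remarks:** General approximations of convex bodies by polytopes with few vertices, such as those of Barvinok (2014), have guarantees that depend on the dimension. Here the ratio depends only on $j$ and the number of equations defining $\mathcal P$.

## 4. Tightness of the bounds

In this section there is no first stage decision, and we omit $x$.

### The constant is attained

**Theorem 2.** *For all $N\ge1$, there is an instance with $N_2=N$, a fixed mean and $\mathbb E_{\mathbb P}(h(\tilde z))\ge0$, such that $\beta=1$ and $\beta_j=1+(N-1)/j$ for every $j\ge1$. On this instance, (5) fails for every $p^\circ\in\mathcal P$ if $0\le\varepsilon<(N-1)/j$.*

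*Proof.* Let $\mathbb F$ consist of the distributions with mean zero on $\mathcal W=\{z\in\mathbb R^N:\|z\|_1\le1\}$, and let

$$Q(z)=\min\{\mathbf 1'y:\ y\ge z,\ y\ge-z,\ \mathbf 1'y\ge1\}.$$

Then $Q=1$ on $\mathcal W$, so $\beta=1$, and $h(0)\ge0$. Write $y=(t\mathbf 1+v)/N$ with $\mathbf 1'v=0$. The normal form has the rows $t+v_l\ge\pm Nz_l$ for $l\in[N]$, and the row $t\ge1$.

Let $T$ consist of $j-1$ copies of the last row, in which $v$ does not appear. Adjoining one of the other rows to $T$ gives the following constraints of (3):

$$jt(z)+[v_T(z)]_l\ge j-1\pm Nz_l\qquad\forall z\in\mathcal W,\ l\in[N].$$

The left side is affine, and is at least $j-1+N$ at both $z=e_l$ and $z=-e_l$. The same bound therefore holds at $z=0$. Averaging over $l$ and using $\mathbf 1'v_T=0$ gives $jt(0)\ge j-1+N$. The cost of the rule is $t(0)$, so $\beta_j\ge1+(N-1)/j$. Corollary 1 gives equality.

Finally, $p^{\circ\prime}h(0)\ge0$ for every $p^\circ\in\mathcal P$, so the right side of (5) is at most $1+\varepsilon$. □

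**Remarks:** Without the row $\mathbf 1'y\ge1$, this is the recourse problem in Example 2 of Leclère (2026), which gives the ratio $N$ at $j=1$. The extra row makes it tight at every level.

Redundant moment constraints do not help on this instance. If $\mathbb E(g(\tilde z))\le\sigma$ holds throughout $\mathbb F$, Lemma 1 gives an affine $\psi\ge g$ on $\mathcal W$ with $\psi(0)\le\sigma$. Substituting $u=\psi(z)$ then turns any lifted rule into an unlifted rule that costs no more.

The sign condition in Corollary 1(b) cannot simply be dropped. Replacing $h$ by $h-\mathbf 1$ in the normal form gives $\beta=0$ and $\beta_j=(N-1)/j$.

### A lower bound for all reformulations

**Definition 1.** A *reformulation* of (1) with $K$ constraints is a problem $\min\{f'w:Rw\ge Hh\}$, with $K$ rows and any number of variables, whose value is $q(h)$ for every $h\in\mathbb R^M$.

Problem (3) is a reformulation, and so is the result of any partial Fourier–Motzkin elimination.

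**Theorem 3.** *Let $N\ge2$ and $m\ge1$. Consider the instance with $N_2=N$, $M=Nm$, $h(z)=z$ and*

$$q(z)=\min\{\mathbf 1'y:\ y_l\ge z_{li}\ \ \forall l\in[N],\ i\in[m]\},$$

*where $\mathbb F$ is the set of all distributions on $\mathcal W=\{z\ge0:q(z)\le1\}$. Then $\beta=1$. For each $j\in[N-1]$, the LDR approximation of any reformulation with $K$ constraints has value at least*

$$\frac{N}{\,j+(K+1)\binom{N}{j+1}m^{-(j+1)}\,}.$$

*For fixed $N$ and $j$ and $K=o(M^{j+1})$, this bound tends to $N/j$ as $m\to\infty$.*

*Proof.* Clearly $\beta=1$. Let $w(z)$ be a feasible affine rule with cost $\kappa=\max_{z\in\mathcal W}f'w(z)$, so that $\kappa\ge1$. Let $s_1,\dots,s_K$ be the components of $Rw(z)-Hz$, and put $s_0(z)=\kappa-f'w(z)$. These affine functions are nonnegative on $\mathcal W$. Write $s_k(z)=\gamma_k-b_k'z$.

The set $\mathcal W$ contains every zero-one vector that is supported in a single block $l$. Hence $\sum_i[b_k]_{li}^+\le\gamma_k$ for every $l$. Put $\rho_k=b_k^+/\gamma_k$, or $\rho_k=0$ if $\gamma_k=0$. Then $b_k\le\gamma_k\rho_k$, and $\rho_k$ is nonnegative with sum at most one in each block.

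Let $p$ be a zero-one vector with exactly one nonzero entry in each block, so that $p\in\mathcal P$. By Definition 1 and linear duality, the polyhedron $\{H'\pi:\pi\ge0,\ R'\pi=f\}$ has support function $q$, and hence equals $\mathcal P$. Choose $\pi\ge0$ with $R'\pi=f$ and $H'\pi=p$, and put $\pi_0=1$. Then $\sum_{k=0}^K\pi_ks_k(z)=\kappa-p'z$ identically in $z$. Comparing coefficients gives $\sum_k\pi_k\gamma_k=\kappa$ and $p=\sum_k\pi_kb_k$. Therefore

$$N=p'p\le\sum_{k=0}^K\pi_k\gamma_k\,\rho_k'p\le\kappa\max_k\rho_k'p,$$

and consequently

$$\frac N\kappa\le j+\sum_{k=0}^K(\rho_k'p-j)^+.\tag{10}$$

Now choose the nonzero entry of $p$ in each block uniformly and independently. For fixed $k$, we have $\rho_k'p=\sum_l\xi_l$, where the $\xi_l\in[0,1]$ are independent and have means at most $1/m$. On $[0,1]^N$,

$$\Big(\sum_{l\in[N]}\xi_l-j\Big)^+\le\sum_{J\subseteq[N],\ |J|=j+1}\ \prod_{l\in J}\xi_l.$$

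Indeed, the right side is nonnegative. Its difference with $\sum_l\xi_l-j$ is multilinear, and is nonnegative at the vertices because $\binom{s}{j+1}\ge s-j$ for integers $s\ge0$. It follows that $\mathbb E\big((\rho_k'p-j)^+\big)\le\binom N{j+1}m^{-(j+1)}$. Taking expectations in (10) completes the proof. □

**Remarks:** For $j=1$, the theorem shows that improving on the factor $N_2$ of the plain lifted LDR by any fixed amount requires $\Omega(M^2)$ constraints. For $1<j<N_2$, problem (3) achieves $(N_2+j-1)/j<2N_2/j$ with at most $M^j$ constraints. Levels $j\ge N_2$ are of little practical interest, since $\mathcal P$ has at most $M^{N_2}$ extreme points.

### A lower bound for all polynomial time algorithms

An instance of the binary constraint satisfaction problem on a complete graph has $N$ variables with values in $[m]$, and one constraint for each pair of variables. We use Theorem 1 of Dinur and Manurangsi (2018), with their parameter $\rho=1/4$. It states that, under the exponential time hypothesis (ETH), no polynomial time algorithm distinguishes satisfiable instances from those in which every assignment satisfies less than a fraction $2^{(\log N)^{3/4}}/N$ of the constraints.

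**Proposition 3.** *Assume ETH and fix $\delta\in(0,1)$. No polynomial time algorithm always returns a number in $[\beta,N_2^{1-\delta}\beta]$. This holds even when $\mathbb F$ is the set of all distributions on a product of simplices and $h\ge0$ on that product.*

*Proof.* Let $\chi_{lk}(i,i')\in\{0,1\}$ indicate that the values $i$ and $i'$ for the variables $l$ and $k$ satisfy their constraint. Use the recourse structure of Theorem 3, with

$$\mathcal W=\Big\{z\ge0:\sum_{i}z_{ki}=1\ \ \forall k\in[N]\Big\},\qquad h_{li}(z)=\sum_{k\ne l}\sum_{i'}\chi_{lk}(i,i')z_{ki'}.$$

The convex function $Q(z)=\sum_l\max_ih_{li}(z)$ is maximized at a vertex of $\mathcal W$. So $\beta$ is the maximum of $\sum_{l}\sum_{k\ne l}\chi_{lk}(\alpha_l,\alpha'_k)$ over pairs of assignments $\alpha,\alpha'$.

Let OPT be the largest number of constraints satisfied by one assignment. Taking $\alpha=\alpha'$ gives $\beta\ge2\,\mathrm{OPT}$. Given an optimal pair, let each variable $l$ take the value $\alpha_l$ or $\alpha'_l$ by an independent fair coin. This satisfies at least $\beta/4$ constraints in expectation, so $\beta\le4\,\mathrm{OPT}$.

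The algorithm would thus return at least $2\binom N2$ on satisfiable instances, and less than $4\binom N2\,2^{(\log N)^{3/4}}N^{-\delta}$ on instances of the second kind. This separates the two cases for all large $N$. Instances with bounded $N$ can be solved by enumeration. □

## 5. An application in covering problems

Suppose that demand left uncovered by the first stage decision must be met by further purchases, so that

$$Q(x,z)=\min\{d'y:\ Cy\ge z-Ax,\ y\ge0\}.$$

Assume that $d>0$, that $C\ge0$ has no zero row, and that $c'x\ge0$ on $X$. The residual demand $z-Ax$ may have either sign, but the multiplicative guarantee still applies.

**Corollary 3.** *For every ambiguity set satisfying Assumption 1 and every $j\ge1$, the covering problem satisfies $Z^*\le Z_j\le\big(1+(N_2-1)/j\big)Z^*$.*

*Proof.* The recourse is complete, with $\hat y=\mathbf 1$. Small positive multipliers on the rows of $C$ extend to a strictly positive point of $\mathcal P$, so Assumption 2 holds. The rows $y\ge0$ alone define the cone $\{y:By\ge0\}$, and hence define $\mathcal Y$. By Lemma 2, we can choose $p^\circ$ with support in these rows. Their right-hand sides vanish, so $p^{\circ\prime}h=0$, and Corollary 1(b) applies. □

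**Remarks:** A first stage decision that attains $Z_j$ has true worst-case expected cost at most $Z_j$, so it inherits the guarantee. For covering problems, the case $j=1$ also follows directly by setting $y_l=t/d_l$, where $t$ is the majorant of $Q$ from Lemma 1.

## 6. Future work

For $1<j<N_2$, the best factor that reformulations with $O(M^j)$ constraints can guarantee for nonnegative right-hand sides lies between $N_2/j$ and $(N_2+j-1)/j$. We have not determined it exactly. Our bounds are also uniform over ambiguity sets, and particular families, such as the partial cross moment sets of BSZ, may admit smaller constants. Finally, the rule (7) can depend on the whole right-hand side, so it need not be non-anticipative. A multistage version of Theorem 1 would require a different construction.

## A. Deleting rows with zero dual price

Let $J$ be the set of rows $i$ with $p_i=0$ for all $p\in\mathcal P$, and suppose $J\ne\emptyset$. Deleting these rows leaves $\mathcal P$ unchanged apart from zero coordinates, so $q$ and $\beta$ are unchanged. By averaging, the reduced dual set contains a strictly positive vector.

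Deletion cannot increase $\beta_E$. To see that it cannot decrease it, note that $q(e_i)=0$ for $i\in J$. Adding up the corresponding optimal solutions of (1) gives $\bar y$ with $d'\bar y=0$ and $B\bar y\ge\sum_{i\in J}e_i$.

Since $J\neq\emptyset$, Assumption 2 bounds $\mathbb E_{\mathbb P}(\|\tilde z\|_1)$ over $\mathbb F$. Lemma 1 then gives an affine $\psi_0$ with $\psi_0(z,u)\ge1+\|z\|_1$ on $\bar{\mathcal W}$. By convexity, there is $\gamma\ge0$ such that $g_k(z)\ge-\gamma(1+\|z\|_1)$ for all $k$ and $z$. Hence $|u_k|\le u_k+2\gamma\psi_0(z,u)$ on $\bar{\mathcal W}$. It follows that some affine $\psi$ satisfies

$$\psi(z,u)\ge1+\|z\|_1+\|u\|_1\qquad\forall(z,u)\in\bar{\mathcal W}.$$

Let $y(z,u)$ be a lifted LDR that satisfies the rows outside $J$. For $i\in J$, the function $h_i(x,z)-[By(z,u)]_i$ is affine, so it is at most $\theta\psi(z,u)$ on $\bar{\mathcal W}$ for a sufficiently large common constant $\theta>0$. The lifted LDR $y(z,u)+\theta\psi(z,u)\bar y$ then satisfies all rows and has the same cost. □

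## References

Aubrun, G., A. Müller-Hermes, M. Plávala (2022) Monogamy of entanglement between cones. arXiv:2206.11805.

Barvinok, A. (2014) Thrifty approximations of convex bodies by polytopes. *International Mathematics Research Notices*. arXiv:1206.3993.

Ben-Tal, A., A. Goryashko, E. Guslitzer, A. Nemirovski (2004) Adjustable robust solutions of uncertain linear programs. *Math. Programming* 99:351–376.

Bertsimas, D., V. Goyal (2012) On the power and limitations of affine policies in two-stage adaptive optimization. *Math. Programming* 134(2):491–531.

Bertsimas, D., M. Sim, M. Zhang (2019) Adaptive distributionally robust optimization. *Management Science* 65(2):604–618. Statement numbers refer to the manuscript version, *A practically efficient approach for solving adaptive distributionally robust linear optimization problems*.

Dinur, I., P. Manurangsi (2018) ETH-hardness of approximating 2-CSPs and directed Steiner network. arXiv:1805.03867.

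El Housni, O., V. Goyal (2021) On the optimality of affine policies for budgeted uncertainty sets. *Math. Oper. Res.* 46(2):674–711.

Georghiou, A., A. Tsoukalas, W. Wiesemann (2025) On the optimality of affine decision rules in distributionally robust optimization. *Optimization Online*.

Isii, K. (1962) On sharpness of Tchebycheff-type inequalities. *Annals of the Institute of Statistical Mathematics* 14(1):185–197.

Leclère, V. (2026) When is affine recourse universally exact in two-stage robust linear programs? arXiv:2612.13389.

Long, D. Z., J. Qi, A. Zhang (2024) Supermodularity in two-stage distributionally robust optimization. *Management Science*. doi:10.1287/mnsc.2023.4748.

Navascués, M., M. Owari, M. B. Plenio (2009) Power of symmetric extensions for entanglement detection. *Physical Review A* 80:052306.

Qi, J., C. Yang (2026) Connecting extreme-point generation and decision rules in two-stage distributionally robust optimization. arXiv:2608.06821.

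Schneider, R. (2014) *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge University Press.

Sherali, H. D., W. P. Adams (1990) A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM J. Discrete Math.* 3(3):411–430.

Wiesemann, W., D. Kuhn, M. Sim (2014) Distributionally robust convex optimization. *Oper. Res.* 62(6):1358–1376.

Zeiss, J. A., G. Koßmann, R. Schwonnek, M. Plávala (2026) Finite de Finetti for convex bodies and polynomial optimization. arXiv:2601.15184.

Zhen, J., D. den Hertog, M. Sim (2018) Adjustable robust optimization via Fourier–Motzkin elimination. *Oper. Res.* 66(4):1086–1100.

Zhen, J., A. Marandi, D. de Moor, D. den Hertog, L. Vandenberghe (2022) Disjoint bilinear optimization: A two-stage robust optimization perspective. *INFORMS J. Computing* 34(5):2410–2427.
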